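\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{What lazy networks learn: large depth yields\\ nonlinear features at the optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide ReLU network trained in the lazy regime is commonly said to learn no features. If it is also very deep, its predictions collapse to the mean label. We prove that such a network does learn features, and that it needs very few samples to do so. The features are the singular vectors of the change in its weights. For an arbitrary dataset and large depth, each early layer performs kernel principal component analysis, with every example weighted by its squared residual. When the label depends on a few hidden polynomials of degree $q$ in dimension $d$, singular vectors of predetermined rank converge to these polynomials with $d^q\,\mathrm{polylog}(d)$ samples. This holds under a second-moment condition on the link function, whatever its information exponent, and the exponent $q$ cannot be improved. For the first layer we also solve the problem at every finite depth $L$. The overlap with a hidden direction has an explicit limit, which undergoes a phase transition and approaches one at rate $L^{-6}$, while the output of the network tends to zero.
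\end{abstract}

\section{Introduction}

Neural networks can be far more sample-efficient than kernel methods because they adapt their representation to the task. In dimension $d$, a rotation-invariant kernel needs about $d^k$ samples to fit a polynomial of degree $k$, even one that depends on a single direction \cite{gmmm}. A wide network with the standard scaling is such a method: its output is described by the neural tangent kernel (NTK) \cite{jacot}. Feature learning is therefore usually identified with leaving this lazy regime \cite{chizat,yanghu}.

St-Arnaud, Carvalho and Farnadi \cite{source} question this identification. They observe that a lazy hidden layer moves by a non-vanishing amount in aggregate, although each neuron barely moves, and they ask what the resulting features are and whether they transfer. They also study depth. The normalized NTK matrix converges to $\frac14\one\one^\top+\frac34I$, so they keep the depth small enough for the predictor to remain non-trivial. Movement alone does not show that anything has been learned. It might only repeat what the kernel predictor already knows.

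We show that it contains much more, and that the collapse of the kernel is what exposes it. Our first contribution identifies the change of every weight matrix at large depth, for arbitrary data (Theorem~\ref{thm:any}). Our second and main contribution shows that its singular vectors recover hidden nonlinear features at essentially the smallest possible sample size (Theorem~\ref{thm:main}). For example, let $y=\He_k(p(x))$, where $\He_k$ is a Hermite polynomial and $p$ is a generic harmonic quadratic form. Kernel regression needs about $d^{2k}$ samples. After training on $d^2\,\mathrm{polylog}(d)$ samples, singular vector number $d+2$ of the change in the second weight matrix computes $p$.

These two results take the depth larger than the sample size. Our third contribution treats the first layer at every depth (Theorem~\ref{thm:depth}). For a cubic Hermite polynomial of one direction and $d\,\mathrm{polylog}(d)$ samples, the squared overlap with that direction tends to $0.92$ with one hidden layer and to $0.99$ with four. It tends to one exactly when the depth diverges. Throughout, all layers are trained together by plain gradient flow on the square loss.

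\section{Related work}

\subsection{Role of width in feature learning}

Jacot et al.\ \cite{jacot} already noted that the small movements of many neurons have a collective effect. Yang and Hu \cite{yanghu} proved that the normalized Gram matrix of the hidden activations is nevertheless frozen. Our results agree with theirs, since we subtract the initial weights before looking for features. The Gram matrix of this difference was studied in \cite{beaglehole}, in connection with the neural feature ansatz.

The closest positive result for a fixed kernel is due to Zhu et al.\ \cite{zhu}. They show that the gradient outer product of kernel regression recovers a hidden subspace before the prediction is accurate. It does so through the low-degree part of the target, which the kernel has already fitted. We allow the network to have fitted nothing.

Outside the lazy regime, reusing data lets two-layer networks learn polynomial single-index models from $\tilde O(d)$ samples \cite{lee,arnaboldi}. Layerwise training of three-layer networks learns one feature of degree $q$ from $\tilde O(d^q)$ samples if the link has a linear component \cite{wnl}, and several quadratic features from $\tilde O(d^4)$ samples \cite{fu}. Dandi et al.\ \cite{lofi} model layerwise feature learning by a label-weighted spectral method.

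Covariance matrices weighted by a function of the label are classical estimators \cite{li,mm}, and Damian, Lee and Bruna \cite{dlb} give optimal higher-order versions. That statistical idea is theirs. What we show is that a lazy network computes such a matrix without being designed to.

\subsection{Role of depth in the NTK}

At fixed depth, deep and shallow ReLU kernels have essentially the same function space \cite{bb}. At large depth the NTK degenerates \cite{huang,xiao,terjek,source}, and the associated classifier becomes a majority vote \cite{rbu}. The decorrelation of backpropagated signals behind this collapse is known as gradient shattering \cite{balduzzi}. These works concern the kernel, the output or trainability, and they find depth to be of little help in this regime.

\subsection{Gaps in the literature and road map}

\begin{description}
\item[Content of the movement (width axis).] The works above leave open whether the movement of a lazy network carries features that its output lacks. Section~\ref{sec:features} defines these features, and Theorems~\ref{thm:any} and~\ref{thm:main} identify them.
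\item[Benefit of depth (depth axis).] They also leave open whether depth improves such features. Theorem~\ref{thm:depth} gives the exact dependence for the first layer.
\end{description}
The theorems are stated and proved in Section~\ref{sec:depth}. The appendices list the cited tools and prove the auxiliary results.

\section{Notation}

The input dimension is $d$, the width is $m$, and $L\ge2$ is the number of weight matrices. The dataset $X\in\R^{n\times d}$ has rows $x_i^\top$ with $x_i\in S^{d-1}$. The labels are $y\in\R^n$, with mean $\bar y$. Functions are applied to $XX^\top$ entrywise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. For functions on the sphere, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure.

The spherical harmonics of degree $j$ form a space of dimension $N_j\sim d^j/j!$, and $N_{<Q}=\sum_{j<Q}N_j$. The projection onto this space has kernel $N_jG_j(x^\top x')$, where $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$. Recall that
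\[
(2j+d-2)\,\rho\,G_j(\rho)=(j+d-2)G_{j+1}(\rho)+jG_{j-1}(\rho).
\]
Hence a series $\sum_jk_j\rho^j$ with summable coefficients $k_j\ge0$ equals $\sum_jt_jG_j$, where $t_j\ge0$, $\sum t_j=\sum k_j$, and $t_j\to k_j$ as $d\to\infty$. As a kernel, it has eigenvalue $t_j/N_j$ in degree $j$.

We write $A\prec B$, or $A=O_\prec(B)$, if for every $D$ there is $C$ such that $\mathbb P(|A|>(\log d)^CB)\le d^{-D}$ for large $d$. Limits of random quantities are in probability. Errors in matrices are measured in operator norm.

\section{Background on the NTK and overparameterization}

The network has no biases, independent $\mathcal N(0,1)$ initial weights, and ReLU activation $\sigma$:
\[
\mathbf a^{(0)}(x)=x,\qquad \mathbf z^{(l)}=W^{(l)}\mathbf a^{(l-1)},\qquad \mathbf a^{(l)}=\sqrt{2/m}\,\sigma(\mathbf z^{(l)}).
\]
The output $f$ is the scalar $\mathbf z^{(L)}$ minus its value at initialization, as in \cite{chizat}. We train by gradient flow on $\frac12\sum_i(f(x_i)-y_i)^2$. The backpropagated signal is $\mathbf b^{(l)}=\partial\mathbf z^{(L)}/\partial\mathbf z^{(l)}$.

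\begin{deff}[Forward, backward and tangent kernels]
Let $h(\rho)=\frac\rho2+\frac1\pi\big(\rho\arcsin\rho+\sqrt{1-\rho^2}\big)$. As functions of $\rho=x^\top x'$, set
\[
\rho^{(1)}=\rho,\qquad\rho^{(l+1)}=h(\rho^{(l)}),\qquad
\Pi^{(l)}=\prod_{j=l}^{L-1}h'(\rho^{(j)}),\qquad
\bar\Theta=\frac1L\sum_{l=1}^L\rho^{(l)}\Pi^{(l)} .
\]
\end{deff}

At initialization and as $m\to\infty$, the inner products of $\mathbf a^{(l-1)}$ converge to $\rho^{(l)}$ and those of $\mathbf b^{(l)}$ converge to $\Pi^{(l)}$ \cite{arora,tp2}. The kernel $\bar\Theta$ is the normalized NTK of \cite{source}. It satisfies $\bar\Theta(\rho)\to\frac14$ as $L\to\infty$ for $\rho<1$ \cite{huang,source}.

All these functions equal $1$ at $\rho=1$ and have non-negative Taylor coefficients. The coefficients of $h$ are positive in degree one and in every even degree. Consequently all coefficients of $\rho^{(l)}$ are positive for $l\ge3$. When $\bar\Theta(XX^\top)$ is invertible, the limiting predictor is
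\[
f_\infty(x)=\sum_i\alpha_i\bar\Theta(x^\top x_i),\qquad \alpha=\bar\Theta(XX^\top)^{-1}y .
\]

\section{Feature learning}\label{sec:features}

Let $\Delta^{(l)}=L\,(W^{(l)}_\infty-W^{(l)}_0)$ be the rescaled change of layer $l$. The following is a standard consequence of linearization. We prove it in Appendix~\ref{app:proofs} for completeness.

\begin{prop}\label{prop:width}
Fix $X$, $y$ and $L$, with $\bar\Theta(XX^\top)$ invertible. As $m\to\infty$, gradient flow converges with probability tending to one, and
\[
\Big\|\Delta^{(l)}-\sum_i\alpha_i\,\mathbf b^{(l)}_0(x_i)\,\mathbf a_0^{(l-1)}(x_i)^\top\Big\|_F\to0 .
\]
\end{prop}

A right singular vector $v$ of $\Delta^{(l)}$ defines a function $x\mapsto v^\top\mathbf a_0^{(l-1)}(x)$, to which layer $l$ has learned to respond. By Proposition~\ref{prop:width}, the singular values and these functions are asymptotically determined by finitely many inner products, all of which converge. Their limit is as follows.

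\begin{deff}[Learned features]
Let $\cH^{(l)}$ be the reproducing kernel Hilbert space of $\rho^{(l)}$. Let $M^{(l)}$ be the self-adjoint operator on it with quadratic form
\[
M^{(l)}[\phi]=\sum_{i,j}\alpha_i\alpha_j\,\Pi^{(l)}(x_i^\top x_j)\,\phi(x_i)\phi(x_j).
\]
It is the infinite-width limit of $\Delta^{(l)\top}\Delta^{(l)}$. The \emph{learned features} of layer $l$ are its eigenfunctions, ranked by decreasing eigenvalue.
\end{deff}

For $l=1$ this is the $d\times d$ matrix $M^{(1)}=X^\top\diag(\alpha)\Pi^{(1)}(XX^\top)\diag(\alpha)X$. Its eigenvectors are the principal directions of the displacement $\mathbf z^{(1)}_\infty(x)-\mathbf z^{(1)}_0(x)$ of the first hidden layer.

\begin{example}
If all examples had the same backpropagated signal, $\Delta^{(1)}$ would have rank one and would record only $\sum_i\alpha_ix_i$. If the signals were orthonormal, we would have $M^{(1)}=\sum_i\alpha_i^2x_ix_i^\top$. The signs of the labels would then no longer cancel. Depth moves the network toward this second situation.
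\end{example}

\section{Learned features as depth increases}\label{sec:depth}

We state the three results first. The first needs no distribution for the data, only the separation condition used in \cite{source}.

\begin{thm}[Residual-weighted kernel PCA]\label{thm:any}
There are absolute constants $\eps_0,C>0$ with the following property. Suppose $x_i^\top x_j\le1-\delta$ for $i\ne j$, where $0<\delta\le1$, and $\eps:=n/(L\sqrt\delta)\le\eps_0$. Put $\theta=\bar\Theta(0)$ and $c_l=\Pi^{(l)}(0)$. Then $\bar\Theta(XX^\top)$ is invertible, and:
\begin{enumerate}[label=\alph*)]
\item $\max_i|(1-\theta)\alpha_i-(y_i-\bar y)|\le C(\eps+1/n)\|y\|_\infty$. The same bound holds for $|f_\infty(x)-\bar y|$ whenever $\max_ix^\top x_i\le1-\delta$.
\item For every $l<L$ we have $c_l\asymp(l/L)^3$. For every $\phi\in\cH^{(l)}$ there is $e$ with $|e|\le C\eps$ such that
\[
M^{(l)}[\phi]=c_l\Big(\sum_i\alpha_i\phi(x_i)\Big)^2+(1-c_l)(1+e)\sum_i\alpha_i^2\phi(x_i)^2 .
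\]
\end{enumerate}
In particular, for fixed $l$ and fixed data, $M^{(l)}[\phi]\to\frac{16}9\sum_i(y_i-\bar y)^2\phi(x_i)^2$ as $L\to\infty$.
\end{thm}

Thus the output forgets everything except $\bar y$, while the weights record where the labels deviate from $\bar y$. To see what this achieves, we let the labels depend on hidden features.

\begin{deff}[Latent polynomial model]\label{def:model}
Fix integers $q,r\ge1$ and a function $g:\R^r\times\R\to\R$ of at most polynomial growth that is continuous almost everywhere. The samples are independent copies of $(x,\,g(p(x),\xi))$. Here $x$ is uniform on $S^{d-1}$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$. The features $p=(p_1,\dots,p_r)$ are orthonormal spherical harmonics of degree $q$, with $\E p_a^4\to3$ as $d\to\infty$.

For $Z\sim\mathcal N(0,I_r)$, let $g(Z,\xi)$ have mean $\mu$ and variance $v>0$. The \emph{weight} of the model is
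\[
w(z)=\E_\xi\big[(g(z,\xi)-\mu)^2\big]/v .
\]
\end{deff}

For $q=1$ this is the multi-index model, with $p_a=\sqrt d\,u_a^\top x$ for orthonormal $u_a$, and the fourth-moment condition is automatic. For $q=2$ it says that the operator norm of each quadratic form is negligible compared with its Frobenius norm. It holds for random harmonics of any degree (Section~\ref{sec:impl}).

Let $s\ge1$ be any integer such that $w-1$ is orthogonal, under the law of $Z$, to all polynomials of degree at most $2s-2$. \emph{The choice $s=1$ is always allowed.} For $H$ in the span of the Hermite polynomials of degree $s$ on $\R^r$, let $H^\natural$ be $H$ minus its projection on the polynomials of degree less than $s$, for the inner product $\E[w(Z)\,\cdot\,\cdot\,]$. Let $\tau_1,\dots,\tau_R>0$ and $H_1,\dots,H_R$ be the eigenvalues and eigenvectors of the form $\E[w(Z)H^\natural(Z)^2]$ relative to $\E[H(Z)^2]$. For $s=1$, the $\tau_a$ are the eigenvalues of the covariance matrix of $Z$ after reweighting by $w$.

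\begin{thm}[Recovery of nonlinear features]\label{thm:main}
In the latent polynomial model, put $Q=qs$ and fix $B>Q$. Fix a layer $l\ge3$, or $l=2$ if $Q\le2$. Let $\lambda_Q$ be the eigenvalue of the kernel $\rho^{(l)}$ in degree $Q$. There is a constant $C$ such that, if
\[
d^{Q}(\log d)^C\le n\le d^B\qquad\text{and}\qquad L\ge n(\log d)^C,
\]
then the following holds as $d\to\infty$.
\begin{enumerate}[label=\alph*)]
\item Divide the eigenvalues of $M^{(l)}$ by $\frac{16}{9}nv\lambda_Q$. The first $N_{<Q}$ diverge. The next $N_Q$ converge, uniformly, to the decreasing rearrangement of $(\tau_1,\dots,\tau_R,1,\dots,1)$. The others tend to zero.
\item For each $\tau\in\{\tau_1,\dots,\tau_R\}\setminus\{1\}$, take the learned features at the ranks occupied by $\tau$ in a). The largest angle in $L^2$ between their span and $\operatorname{span}\{H_a^\natural(p):\tau_a=\tau\}$ tends to zero.
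\end{enumerate}
In particular, suppose that $s=1$ and that no $\tau_a$ equals one. Then $d^q(\log d)^C$ samples suffice for $r$ learned features to span $p_1,\dots,p_r$ asymptotically, up to additive constants.
\end{thm}

\begin{example}\label{ex:hermite}
Let $y=\He_k(p(x))$. The reweighted law of $Z$ has mean zero and variance $2k+1$. So the learned feature of rank $N_{<q}+1$, normalized in $L^2$, converges to $\pm p$. The sample size is $d^q\,\mathrm{polylog}(d)$ for every $k$. By Lemma~\ref{lem:chaos} below, the target is asymptotically a harmonic of degree $qk$. Rotation-invariant kernel regression therefore needs $d^{qk-o(1)}$ samples \cite{gmmm}.
\end{example}

\begin{example}\label{ex:parity}
Let $q=1$, $r=k=2s$, and $y=\one\{p_1\cdots p_k>0,\ \xi>0\}$. This is a noisy parity with unequal classes. Here $w=1+\frac23\operatorname{sign}(z_1\cdots z_k)$. The eigenvalues other than one are $1\pm\frac23(2/\pi)^{k/2}$. The corresponding features span the products $\prod_{a\in S}p_a\pm\prod_{a\notin S}p_a$ with $|S|=k/2$. They are learned from $d^{k/2}\,\mathrm{polylog}(d)$ samples.
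\end{example}

We next ask how much depth is needed. Write
\[
\Pi^{(1)}(\rho)=\pi_0+\pi_1\rho+\cdots,\qquad \pi_*=1-\pi_0-\pi_1,\qquad \kappa_L=\pi_*/\pi_1 .
\]
For example, $\kappa_2=\frac\pi2-1$. For $\tau>0$ consider the equation
\begin{equation}\label{eq:root}
(\tau-1)t^2+\big(\tau-2+\kappa_L(\tau-1)\big)t-1=0 .
\end{equation}
Its left side equals $-\kappa_L(\tau-1)$, $-1$ and $(2+\kappa_L)(\tau-1)-2$ at $t=-1$, $0$ and $1$. So it has no root in $(-1,1)$ when $1\le\tau\le1+2/(2+\kappa_L)$, and we then set $\Omega_L(\tau)=0$. Otherwise it has exactly one root $t\in(-1,1)$, and we set
\[
\Omega_L(\tau)=\frac{1-t^2}{1+(\tau-1)t^2}\in(0,1).
\]

\begin{thm}[Exact overlap at every depth]\label{thm:depth}
Consider the latent polynomial model with $q=1$. Suppose $\E[g(Z,\xi)P(Z)]=0$ for every polynomial $P$ of degree at most two. Choose the basis $u_1,\dots,u_r$ so that $\E[w(Z)ZZ^\top]$ is diagonal, and now let $\tau_1,\dots,\tau_r$ denote its entries. Let $P_V$ project onto the span of the $2r+1$ top and $r$ bottom eigenvectors of $M^{(1)}$.

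There is a constant $C$ such that, if $d(\log d)^C\le n\le d^2/(\log d)^C$ and $d\to\infty$, then $\|f_\infty\|_2\to0$ and:
\begin{enumerate}[label=\alph*)]
\item If $L\ge2$ is fixed, then $|P_Vu_a|^2\to\Omega_L(\tau_a)$. No other choice of a bounded number of eigenvectors does asymptotically better.
\item If $L\to\infty$ at any rate and $\tau_a\neq1$, then $|P_Vu_a|^2\to1$.
\end{enumerate}
Moreover $\kappa_L\asymp L^3$, so that $1-\Omega_L(\tau)\asymp L^{-6}$ for each $\tau\ne1$.
\end{thm}

\subsection{Auxiliary results}

The proofs of the following lemmas are in Appendix~\ref{app:proofs}. The first makes the known large-depth asymptotics uniform over the layers.

\begin{lem}[Depth estimates]\label{lem:depth}
We have $c_l\asymp(l/L)^3$ and $\pi_1\asymp L^{-3}$. For $-1\le\rho\le1-\delta$, $0<\delta\le1$ and $l<L$,
\[
|\Pi^{(l)}(\rho)-c_l|\le\frac{C(1-c_l)}{L\sqrt\delta},\qquad|\bar\Theta(\rho)-\theta|\le\frac{C}{L\sqrt\delta}.
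\]
\end{lem}

In the next lemma, $n$, the matrix sizes, $1/b$, $1/\nu$ and the moments of the random variables are assumed to be at most polynomial in $d$.

\begin{lem}[Adding one sample]\label{lem:add}
Let $F_n$ be a matrix-valued function of $n$ i.i.d.\ samples, invariant under their permutations. Let $D=F_n-F_{n-1}$, where $F_{n-1}$ does not depend on the last sample, and let $\E'$ integrate over that sample. If $\|D\|\prec b$ and $\|\E'DD^\top\|+\|\E'D^\top D\|\prec\nu$, then
\[
\|F_n-\E F_n\|\prec\sqrt{n\nu}+b .
\]
In particular, i.i.d.\ vectors with $|Y_i|^2\prec b$ and $S=n\,\E Y_1Y_1^\top$ satisfy
\begin{equation}\label{eq:bern}
\Big\|\sum_iY_iY_i^\top-S\Big\|\prec b+\sqrt{b\|S\|}.
\end{equation}
\end{lem}

Bounds like the next one go back to \cite{gmmm}. We need a version with logarithmic losses.

\begin{lem}[Gegenbauer matrices]\label{lem:geg}
For uniform data, fixed $j$, and $n$ polynomial in $d$,
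\[
\|G_j(XX^\top)-I\|\prec\sqrt{n/N_j}+n/N_j .
\]
\end{lem}

Let $\cP$ be the space of polynomials of degree at most $Q=qs$ on the sphere. The next lemma says that on $\cP$, the weight $w(p)$ affects only the polynomials in $p$. It is in the spirit of the asymptotic independence of Wiener chaoses \cite{nr}.

\begin{lem}[Action of the weight]\label{lem:chaos}
In the latent polynomial model, $p(x)$ converges to $Z$ in law and in all moments. There are orthonormal harmonics $e_\beta$ of degree $q|\beta|$, indexed by $\beta\in\mathbb N^r$ with $|\beta|\le s$, such that $\|e_\beta-\He_\beta(p)/\sqrt{\beta!}\|_2\to0$.

Write $\phi\in\cP$ as $\sum_\beta\phi_\beta e_\beta+\psi$ with $\psi$ orthogonal to all $e_\beta$, and put $\Phi=\sum_\beta\phi_\beta\He_\beta/\sqrt{\beta!}$. Then, uniformly in $\phi$,
\[
\E[w(p)\phi^2]=\E[w(Z)\Phi(Z)^2]+\|\psi\|_2^2+o(1)\|\phi\|_2^2 .
\]
\end{lem}

\begin{lem}[Coefficients at every depth]\label{lem:alpha}
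In the setting of Theorem~\ref{thm:depth}, put $\eta=\sqrt{d/n}+\sqrt n/d$. There is a deterministic $\gamma\le1$, bounded away from zero, such that uniformly in $L\ge2$,
\[
\|\gamma\alpha-y\|_\infty\prec\eta,\qquad\|X^\top\diag(\gamma\alpha-y)X\|\prec\eta\sqrt{n/d},\qquad\|f_\infty\|_2\prec\eta .
\]
Moreover $X^\top\alpha$ is a scalar multiple of a vector $X^\top y+o(\sqrt n)$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:any}}

\begin{proof}[Proof of a)]
By Lemma~\ref{lem:depth}, $\bar\Theta(XX^\top)=K_0+E$, where $K_0=\theta\one\one^\top+(1-\theta)I$ and every row of $E$ has $\ell^1$ norm at most $C\eps$. Since $\theta\in(0,1)$ tends to $\frac14$, it is bounded away from $0$ and $1$. The matrix
\[
K_0^{-1}=\frac1{1-\theta}\Big(I-\frac{\theta\,\one\one^\top}{1-\theta+n\theta}\Big)
\]
is therefore bounded on $\ell^\infty$. For small $\eps_0$, a Neumann series gives invertibility and $\|\alpha-K_0^{-1}y\|_\infty\le C\eps\|y\|_\infty$. This yields the first bound.

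Averaging the equations $\bar\Theta(XX^\top)\alpha=y$ gives $\bar y=\theta\one^\top\alpha+O((\eps+1/n)\|y\|_\infty)$. Lemma~\ref{lem:depth} also gives $f_\infty(x)=\theta\one^\top\alpha+O(\eps\|y\|_\infty)$. This yields the second bound.
\end{proof}

\begin{proof}[Proof of b)]
By Lemma~\ref{lem:depth}, $\Pi^{(l)}(XX^\top)=c_l\one\one^\top+(1-c_l)(I+E')$ with $\|E'\|\le C\eps$. Evaluate this quadratic form at the vector $(\alpha_i\phi(x_i))_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The eigenvalues of interest are smaller than $\|M^{(l)}\|$ by a factor $d^{-Q}$, so an additive perturbation bound would be useless. We instead compare quadratic forms in a norm adapted to degree $Q$. Write $\cH=\cH^{(l)}$ and let $\lambda_j$ be the eigenvalues of $\rho^{(l)}$. Then $\|\phi\|_\cH^2=\sum_j\|\phi_{(j)}\|_2^2/\lambda_j$, where $\phi_{(j)}$ is the component of degree $j$. The assumption on $l$ gives $\lambda_j\asymp d^{-j}$ for $j\le Q$. For $j>Q$ we have $\lambda_j\le1/N_{Q+1}$.

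\begin{proof}
\emph{Step 1: reduction to a weighted sum.} By hypercontractivity, $\|y\|_\infty\prec1$ and $\max_{i\ne j}|x_i^\top x_j|\prec d^{-1/2}$. By Lemma~\ref{lem:chaos} and the law of large numbers, $\bar y\to\mu$. Apply Theorem~\ref{thm:any} with $\delta=\frac12$, taking $C$ large enough that $\eps\|y\|_\infty\to0$. The rank-one term is at most $nc_l\sum_i\alpha_i^2\phi(x_i)^2$, and $nc_l\to0$. Hence, uniformly in $i$ and $\phi$,
\[
\mathsf m[\phi]:=\frac{9}{16\,nv}M^{(l)}[\phi]=\frac{1+o(1)}{nv}\sum_i\big(y_i-\mu+o(1)\big)^2\phi(x_i)^2 .
\]

\emph{Step 2: low degrees.} Let $Y(x)$ list an orthonormal basis of $\cP$, so that $|Y(x)|^2=\dim\cP=O(d^Q)$. The form $\E[w(p)\phi^2]$ is bounded on $\cP$, by Cauchy--Schwarz and hypercontractivity. Apply \eqref{eq:bern} to $Y(x_i)$ and to $(y_i-\mu)Y(x_i)$. For large $C$ this gives, uniformly on $\cP$,
\[
\mathsf m[\phi]=\E[w(p)\phi^2]+o(1)\|\phi\|_2^2 .
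\]

\emph{Step 3: high degrees.} Let $K_{>Q}$ be the part of $\rho^{(l)}$ of harmonic degree above $Q$. In the order of positive semidefinite kernels, it is at most $\sum_{Q<j\le2B}G_j$ plus the tail of the Taylor series of $\rho^{(l)}$ beyond degree $2B$. The matrix of this tail has off-diagonal entries $O_\prec(d^{-B})$, so its norm is $O_\prec(1)$. Lemma~\ref{lem:geg} now gives $\|K_{>Q}(XX^\top)\|\prec1+n/d^{Q+1}$. Thus, uniformly over $\phi\in\cH$ orthogonal to $\cP$,
\[
\mathsf m[\phi]\prec\big(n^{-1}+d^{-Q-1}\big)\|\phi\|_\cH^2,\qquad\text{and so}\qquad\mathsf m[\phi]=o(1)\,\lambda_Q\|\phi\|^2_\cH .
\]

\emph{Step 4: the eigenvalue problem.} The rescaled eigenvalues are those of $\mathsf m$ relative to the form $\mathsf e[\phi]=\lambda_Q\|\phi\|_\cH^2$. Equip $\cH$ with the Hilbert norm
\[
\|\phi\|_*^2=\|\phi_{(\le Q)}\|_2^2+\lambda_Q\|\phi_{(>Q)}\|_\cH^2 ,
\]
which dominates the $L^2$ norm for large $d$. Decompose $\phi_{(\le Q)}$ as in Lemma~\ref{lem:chaos} and define
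\[
\mathsf m_0[\phi]=\E[w(Z)\Phi(Z)^2]+\|\psi\|_2^2,\qquad
\mathsf e_0[\phi]=\sum_{|\beta|=s}\phi_\beta^2+\|\psi_{(Q)}\|_2^2+\lambda_Q\|\phi_{(>Q)}\|_\cH^2 .
\]
View all forms as operators for $\|\cdot\|_*$. Steps 2 and 3 and Lemma~\ref{lem:chaos} give $\|\mathsf m-\mathsf m_0\|\to0$, where the cross terms are bounded by Cauchy--Schwarz. Since $\lambda_Q/\lambda_j=O(1/d)$ for $j<Q$, we also have $\|\mathsf e-\mathsf e_0\|\to0$.

The weight $w$ is positive on a set of positive measure, so $\E[w\Phi^2]$ is positive definite in $\Phi$. Therefore $\mathsf m_0+\mathsf e_0$ is bounded above and below, uniformly in $d$. It follows that
\[
(\mathsf m+\mathsf e)^{-1/2}\,\mathsf m\,(\mathsf m+\mathsf e)^{-1/2}-(\mathsf m_0+\mathsf e_0)^{-1/2}\,\mathsf m_0\,(\mathsf m_0+\mathsf e_0)^{-1/2}\to0 .
\]
The eigenvalues of these two operators are $t/(1+t)$, where $t$ runs over the relative eigenvalues of the corresponding pair of forms. For $(\mathsf m_0,\mathsf e_0)$ these can be read off:
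\begin{itemize}[nosep]
\item $t=\infty$ on the polynomials of degree less than $Q$;
\item $t=\tau_a$ on the function with $\Phi=H_a^\natural$ and no other component;
\item $t=1$ on the harmonics of degree $Q$ orthogonal to all $e_\beta$;
\item $t=0$ on the degrees above $Q$.
\end{itemize}
Weyl's inequality proves a). The Davis--Kahan theorem gives convergence of the eigenspaces in $\|\cdot\|_*$. The limiting eigenspaces in b) lie in $\cP$, where this norm is the $L^2$ norm, so they converge in $L^2$ as well. Since $e_\beta-\He_\beta(p)/\sqrt{\beta!}\to0$, this proves b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}

At finite depth the backpropagated signals are not orthogonal. We show that their correlation adds the square of a Wigner-type matrix to the weighted covariance, and then diagonalize the sum.

\begin{proof}
Rescale $g$ so that $v=1$, and note that $\mu=0$. Take $C$ so large that all terms $O_\prec(\eta)$ below tend to zero. Lemma~\ref{lem:alpha} then gives $\|f_\infty\|_2\to0$. Lemma~\ref{lem:depth} gives $\kappa_L\asymp L^3$. For $\tau\neq1$ and large $L$, the root of \eqref{eq:root} satisfies $t\sim1/(\kappa_L(\tau-1))$, which proves the last sentence of the theorem.

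\emph{Step 1: a matrix model.} Discard the Taylor terms of $\Pi^{(1)}$ beyond degree $10$ off the diagonal, where they are $O_\prec(d^{-11/2})$. Expand the rest in Gegenbauer polynomials. By Lemma~\ref{lem:geg},
\[
\Pi^{(1)}(XX^\top)=\pi_0'\one\one^\top+\pi_1'XX^\top+(1-\pi_0'-\pi_1')I+O_\prec(\eta),\qquad0\le\pi_j'=\pi_j+O(1/d).
\]
Put $W=\sqrt{d/n}\,X^\top\diag(y)X$. By \eqref{eq:bern},
\[
\frac dnX^\top\diag(y)^2X=I+\sum_a(\tau_a-1)u_au_a^\top+o(1).
\]
Step 2 will show that $\|W\|=O(1)$. With Lemma~\ref{lem:alpha} we obtain
\begin{equation}\label{eq:model}
\frac{\gamma^2d}{n}M^{(1)}=M_0+\chi\,\tilde v\tilde v^\top+o(1),\qquad M_0=\pi_*\Big(I+\sum_a(\tau_a-1)u_au_a^\top\Big)+\pi_1W^2 .
\end{equation}
Here $\tilde v=X^\top y/\sqrt n+o(1)$, and the random scalar $\chi\ge0$ may be large.

\emph{Step 2: the matrix $W$.} Write $x_i=d^{-1/2}\sum_az_{ia}u_a+\varsigma_i\omega_i$, where $\varsigma_i^2=1-|z_i|^2/d$. The vectors $\omega_i$ are uniform on the unit sphere of $\{u_1,\dots,u_r\}^\perp$ and independent of all $(z_i,y_i)$. Set $z_{i0}=1$ and
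\[
W_\perp=\sqrt{d/n}\sum_iy_i\varsigma_i^2\,\omega_i\omega_i^\top,\qquad v_a=n^{-1/2}\sum_iy_iz_{ia}\varsigma_i\,\omega_i\quad(0\le a\le r).
\]
By \eqref{eq:low} in the appendix, $\E[y_iz_{ia}z_{ia'}]=O(1/d)$ for $0\le a,a'\le r$. Hence $(nd)^{-1/2}\sum_iy_iz_{ia}z_{ia'}\to0$. It follows that
\[
W=W_\perp+\sum_{a\ge1}(u_av_a^\top+v_au_a^\top)+o(1),\qquad\tilde v=v_0+o(1).
\]

Condition on all $(z_i,y_i)$. The mean of $W_\perp$ is $o(1)$, and its centered part is a sum of independent matrices of norm $O_\prec(\sqrt{d/n})$. The Gaussian matrix with the same covariance is traceless and orthogonally invariant. It is therefore a traceless GOE matrix, and its expected square tends to the identity. By (T4), with $\sigma_*=O(d^{-1/2})$, we have $\|W_\perp\|\to2$. By the same result, the expected normalized trace of $\mathcal R=(W_\perp-\zeta)^{-1}$ tends to the semicircle transform $m_{\rm sc}(\zeta)$ for $\operatorname{Im}\zeta>0$. Its variance is $O_\prec(1/d)$ by the Efron--Stein inequality.

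We claim that, with $Z_0=1$,
\begin{equation}\label{eq:iso}
v_a^\top\mathcal R\,v_{a'}\to\E[w(Z)Z_aZ_{a'}]\,m_{\rm sc}(\zeta)\qquad(0\le a,a'\le r).
\end{equation}
Expand the left side as a double sum over $i,j$. Changing the signs of the $\omega_i$ preserves their law and $W_\perp$. So the terms with $i\ne j$ have a centered sum, with conditional variance
\[
O_\prec(n^{-2})\sum_{i,j}|\omega_i^\top\mathcal R\,\omega_j|^2\prec n^{-2}(n/d)^2d=1/d .
\]
For $i=j$, removing the $i$th summand changes $\mathcal R$ by $o(1)$ and makes it independent of $\omega_i$. Thus $\omega_i^\top\mathcal R\,\omega_i\to m_{\rm sc}(\zeta)$ in conditional mean absolute value, uniformly in $i$. The law of large numbers gives \eqref{eq:iso}. Since $\|W_\perp\|$ is bounded, the analogous limits hold for polynomials in $W_\perp$.

\emph{Step 3: the spectral measure at $u_a$.} Fix $a\ge1$, put $\tau=\tau_a$, and first fix $L$. Let $S_j$ be the orthonormal polynomials of the semicircle law, which satisfy $tS_j=S_{j+1}+S_{j-1}$. By \eqref{eq:iso}, the vectors
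\[
\mathbf e_0=u_a,\qquad\mathbf e_{j+1}=S_j(W_\perp)v_a/\sqrt\tau\quad(j\ge0)
\]
are asymptotically orthonormal. Up to $o(1)$,
\[
W\mathbf e_0=\sqrt\tau\,\mathbf e_1,\qquad W\mathbf e_1=\sqrt\tau\,\mathbf e_0+\mathbf e_2,\qquad W\mathbf e_j=\mathbf e_{j-1}+\mathbf e_{j+1}\quad(j\ge2).
\]
On $\mathbf e_0,\mathbf e_2,\mathbf e_4,\dots$, the matrix $M_0$ therefore acts as $\pi_*+\pi_1J$. Here $J$ is tridiagonal, with diagonal $(\tau+\kappa_L(\tau-1),2,2,\dots)$ and off-diagonal $(\sqrt\tau,1,1,\dots)$. By the method of moments, the spectral measure of $M_0$ at $u_a$ converges to that of $\pi_*+\pi_1J$ at the first basis vector.

By \eqref{eq:iso}, each $\mathbf e_{2j}$ is also asymptotically orthogonal to $\tilde v$. So $\mathcal R_0=(M_0-\zeta)^{-1}$ satisfies $u_a^\top\mathcal R_0\tilde v\to0$. The rank-one term in \eqref{eq:model} changes $u_a^\top\mathcal R_0u_a$ by at most
\[
\frac{|u_a^\top\mathcal R_0\tilde v|^2}{|\chi^{-1}+\tilde v^\top\mathcal R_0\tilde v|}\le\frac{|u_a^\top\mathcal R_0\tilde v|^2}{\operatorname{Im}\tilde v^\top\mathcal R_0\tilde v}\to0 .
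\]
The left side of \eqref{eq:model} thus has the same limiting spectral measure at $u_a$.

A square-summable eigenvector of $J$ must be proportional to $(1,\sqrt\tau\,t,\sqrt\tau\,t^2,\dots)$ with $t$ real and $0<|t|<1$. Its eigenvalue is $2+t+1/t\notin[0,4]$. The equation of the first row is exactly \eqref{eq:root}. Hence the limiting measure has at most one atom. The atom lies outside $[\pi_*,\pi_*+4\pi_1]$ and has mass
\[
\Big(1+\frac{\tau t^2}{1-t^2}\Big)^{-1}=\Omega_L(\tau).
\]
If instead $L\to\infty$, then $\pi_1\to0$ and $\pi_*\to1$. In that case $M_0u_a=\tau u_a+o(1)$ and $u_a^\top\tilde v\to0$, so the same argument gives a unit atom at $\tau$.

\emph{Step 4: counting outliers.} On the orthogonal complement of the $u_a$, the form \eqref{eq:model} is at least $\pi_*-o(1)$. On the orthogonal complement of $u_1,\dots,u_r,v_1,\dots,v_r,\tilde v$, it is at most $\pi_*+4\pi_1+o(1)$. By the min--max principle, all eigenvectors with eigenvalue near the atom belong to $V$. Conversely, the limiting measure has no other atom, so a bounded number of eigenvectors carries asymptotically no further mass. This proves a) and b).
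\end{proof}

\subsection{Theoretical implications}\label{sec:impl}

\paragraph{The sample size is optimal up to logarithms.} Let $r=1$, and let $p$ be uniform on the unit sphere of the harmonics of degree $q$. The average of $\E p^4$ over $p$ is $3N_q/(N_q+2)$. Also $\E p^4\ge3-o(1)$ for every $p$, by (T3) and the Gaussian comparison in the proof of Lemma~\ref{lem:chaos}. So $\E p^4\to3$ in probability.

Take $y=\one\{|p|>1\}$. Since $\mu<\frac12$, the weight is larger on $\{|z|>1\}$, and Theorem~\ref{thm:main} applies with $s=1$ and $\tau_1>1$. On the other hand, given $X$ and its internal randomness, any estimator $\hat p$ of unit norm takes at most $2^n$ values. Therefore
\[
\mathbb P(|\langle\hat p,p\rangle|\ge t)\le2^{n+1}e^{-N_qt^2/2},
\]
and no method correlates with $p$ when $n=o(d^q)$. In Example~\ref{ex:parity}, the exponent $k/2$ matches the low-degree lower bound proved in \cite{dlb} for Gaussian inputs.

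\paragraph{The features transfer.} Suppose $s=1$ and no $\tau_a$ equals one. Let $\phi=(\phi_1,\dots,\phi_r)$ be an $L^2$-orthonormal basis of the span of the outlying features. By Theorem~\ref{thm:main}, there are affine maps $A$ with bounded coefficients such that $\|A\phi-p\|_2\to0$. Every Lipschitz function of $p$ is then within $o(1)$ in $L^2$ of a Lipschitz function of $\phi$. Each such downstream task becomes a regression in dimension $r$, with a sample size that does not depend on $d$. This answers the question on transfer raised in \cite{source} for these models.

\paragraph{A few layers give most of the benefit.} Table~\ref{tab} evaluates the formula of Theorem~\ref{thm:depth}. For a weak signal, with $\tau$ slightly above one, the overlap is zero until the depth reaches order $(\tau-1)^{-1/3}$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& $L=2$ & $L=3$ & $L=5$\\
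\midrule
$\kappa_L$ & 0.57 & 1.53 & 4.08\\
$y=p_1\cdots p_k$, any $k\ge3$ \ ($\tau=3$) & 0.70 & 0.87 & 0.97\\
$y=\He_3(p_1)$ \ ($\tau=7$) & 0.92 & 0.97 & 0.99\\
\bottomrule
\end{tabular}
\caption{The constant $\kappa_L$ and the limiting squared overlap $\Omega_L(\tau)$, computed from \eqref{eq:root}.}\label{tab}
\end{table}

\section{Conclusion}

The collapse of the deep NTK and the emergence of features have one cause: different examples receive nearly orthogonal backpropagated signals. The output then retains only the mean label. Each early layer stores a residual-weighted covariance of its inputs, and this reveals hidden nonlinear features at the optimal sample size. A lazy network acquires these features but does not use them for its own predictions.

The results have three limitations. The width tends to infinity first, and we do not quantify how large it must be. Theorem~\ref{thm:main} uses a depth above the sample size, and we obtain the law at small depth only for the first layer. Finally, the mechanism needs a non-constant weight $w$, so it gives nothing for exactly balanced binary labels.

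\appendix
\section{Theoretical assumptions and cited results}

Theorems~\ref{thm:any}--\ref{thm:depth} concern the infinite-width operators $M^{(l)}$ at the end of training. Reading the features requires the initial weights. Gradient flow is understood in the sense of Clarke. At a kink, the gradient of $f(x_i)$ is a convex combination of backpropagated gradients with $\sigma'(0)\in[0,1]$. The chain rule holds for almost all times, because an absolutely continuous function has zero derivative almost everywhere on its zero set.

We use the following published results.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Hypercontractivity} \cite{beckner}. A polynomial $\phi$ of degree at most $j$ on $S^{d-1}$ satisfies $\|\phi\|_t\le C_jt^{j/2}\|\phi\|_2$ for $t\ge2$. Hence $|\phi(x)|\prec\|\phi\|_2$.
\item \emph{Matrix Freedman inequality} \cite{tropp}. Let $D_i$ be $d_1\times d_2$ martingale differences with $\|D_i\|\le b$. The probability that $\|\sum D_i\|\ge t$ while both predictable quadratic variations have norm at most $\sigma^2$ is at most $(d_1+d_2)\exp(-t^2/(2\sigma^2+2bt/3))$.
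\item \emph{Wiener chaos} \cite{np}. The product $I_q(A)I_j(A')$ of multiple integrals is a combination of the $I_{q+j-2t}(A\otimes_tA')$, $0\le t\le\min(q,j)$, with coefficients depending only on $q,j,t$. Here $\otimes_t$ contracts $t$ indices. One has $\E I_q(A)^4\ge3(\E I_q(A)^2)^2$. If the second and fourth moments tend to $1$ and $3$, then $\|A\otimes_tA\|_F\to0$ for $0<t<q$.
\item \emph{Universality} \cite[Section 2.2]{bvh}. Let $S$ be a sum of independent centered symmetric $d\times d$ matrices of norm at most $b$, and let $S'$ be centered Gaussian with the same covariance. Put $\sigma^2=\|\E S^2\|$ and $\sigma_*^2=\sup_{|u|=|u'|=1}\E(u^\top Su')^2$. With probability at least $1-de^{-t}$, the two spectra are within Hausdorff distance $C(\sigma_*t^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt)$. The expected resolvents at $\zeta$ differ by at most $C(b\sigma^2+b^3\log d)/(\operatorname{Im}\zeta)^4$.
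\item \emph{Wide networks at initialization} \cite{tp2}. Averages over neurons of polynomially bounded functions of the coordinates of $\mathbf z^{(l)}(x_i)$ and $W^{(l+1)\top}\mathbf b^{(l+1)}(x_i)$ converge almost surely. The limits are expectations for two independent centered Gaussian families, with covariances $\rho^{(l)}$ and $\Pi^{(l+1)}$.
\end{enumerate}

\section{Proofs of the proposition and lemmas}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Consider weights within a fixed Frobenius distance of the initialization. All weight matrices have norm $O(\sqrt m)$. By induction on $l$, $\mathbf z^{(l)}(x_i)$ moves by $O(1)$ and $\mathbf a^{(l)}(x_i)$ by $O(m^{-1/2})$.

For each $t>0$, a gate can change only if its initial pre-activation lies in $[-t,t]$, apart from $O(t^{-2})$ exceptions. By (T5), a vanishing fraction of the gates changes. Also by (T5), the coordinates of $W_0^{(l+1)\top}\mathbf b_0^{(l+1)}$ have a bounded empirical fourth moment. Cauchy--Schwarz then gives
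\[
|\mathbf b^{(l)}-\mathbf b^{(l)}_0|\le C|\mathbf b^{(l+1)}-\mathbf b_0^{(l+1)}|+o(1).
\]
So all gradients move by $o(1)$, uniformly on the ball.

While the flow is in the ball, the residual obeys $\dot{\mathbf r}=-(L\bar\Theta(XX^\top)+o(1))\mathbf r$ with $\mathbf r(0)=y$. It decays exponentially, so the length of the path is bounded independently of the radius. For a large radius the flow never leaves the ball, and it converges. Integrating the equation gives $\int_0^\infty\mathbf r\,dt=\alpha/L+o(1)$. It remains to integrate $\dot W^{(l)}=\sum_i\mathbf r_i\,\mathbf b^{(l)}(x_i)\mathbf a^{(l-1)}(x_i)^\top$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Let $\varrho_0=-1$ and $\varrho_{j+1}=h(\varrho_j)$, so that $\varrho_j=\rho^{(j)}(0)$ for $j\ge1$. The angles $\vartheta_j=\arccos\varrho_j$ decrease to zero. From $h(\cos\vartheta)=\cos\vartheta+\vartheta^3/(3\pi)+O(\vartheta^5)$ we get
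\[
\vartheta_{j+1}=\vartheta_j-\vartheta_j^2/(3\pi)+O(\vartheta_j^3),\qquad\text{and hence}\qquad\vartheta_j\sim3\pi/j .
\]
Put $k_j=h'(\varrho_j)=1-\vartheta_j/\pi$. For $j\ge1$ this is positive and equals $(\vartheta_{j+1}/\vartheta_j)^3(1+O(j^{-2}))$. Hence
\begin{equation}\label{eq:prod}
\prod_{j=a}^{b-1}k_j\asymp(a/b)^3\qquad(1\le a\le b).
\end{equation}
This gives $c_l\asymp(l/L)^3$. Moreover $\pi_1/\pi_0=\sum_{j=1}^{L-1}k_j^{-1}h''(\varrho_j)\,k_1\cdots k_{j-1}$. Its terms are of order $j^{-2}$, because $h''(\varrho_j)=1/(\pi\sin\vartheta_j)\asymp j$. So $\pi_1\asymp\pi_0\asymp L^{-3}$.

Choose $J\le C/\sqrt\delta$ with $\varrho_{1+J}\ge1-\delta$. Since $h$ is increasing, $\varrho_{j-1}\le\rho^{(j)}(\rho)\le\varrho_{j+J}$. Let $F(a)=\prod_{j=a}^{b-1}k_j$, where $b=a+L-l$. Since $h'$ is increasing, both $\Pi^{(l)}(\rho)$ and $c_l$ lie between $F(l-1)$ and $F(l+J)$. For $a\ge l-1$ we have $b\ge L-1$, and \eqref{eq:prod} gives
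\[
F(a+1)-F(a)=(k_b-k_a)\prod_{j=a+1}^{b-1}k_j\le C\,\frac{b-a}{(a+1)b}\Big(\frac{a+1}b\Big)^3\le C'\,\frac{L-l}{L^2}.
\]
Also $1-c_l\ge1-k_L^{L-l}\ge c(L-l)/L$. Summing $J+1$ increments proves the bound on $\Pi^{(l)}$. The bound on $\bar\Theta$ follows from it and from the telescoping estimate $\sum_l(\varrho_{l+J}-\varrho_{l-1})\le2(J+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Under the polynomial bounds, conditional expectation preserves $\prec$. Indeed, by Cauchy--Schwarz the exceptional event contributes an arbitrarily small power of $d$ in mean, and Markov's inequality applies.

Let $D^{(i)}$ be $D$ with sample $i$ in the role of the last sample. Let $\mathcal F_i$ be generated by the first $i$ samples. The Doob martingale of $F_n$ has differences
\[
D_i=\E[D^{(i)}\mid\mathcal F_i]-\E[D^{(i)}\mid\mathcal F_{i-1}].
\]
Thus $\|D_i\|\prec b$. By Jensen's inequality, $\E[D_iD_i^\top\mid\mathcal F_{i-1}]\preceq\E[D^{(i)}D^{(i)\top}\mid\mathcal F_{i-1}]$, which is $O_\prec(\nu)$. The same holds for $D_i^\top D_i$. Truncate $D_i$ at norm $b(\log d)^C$ and recenter it, which changes the sum negligibly. Then apply (T2). For \eqref{eq:bern}, take $D=Y_nY_n^\top$ and $\nu=b(\|S\|+b)/n$.
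\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geg}]
The matrix $G=G_j(XX^\top)$ is the Gram matrix of independent unit vectors with second moment $I/N_j$. So \eqref{eq:bern} gives $\|G\|\prec1+n/N_j$.

Fix $S\subset\{1,\dots,n\}$ and condition on $(x_i)_{i\in S}$. The columns of the block $G_{S,S^c}$ are independent. They have second moment $G_{S,S}/N_j$ and, by (T1), squared norm $O_\prec(n/N_j)$. By \eqref{eq:bern} again, $\|G_{S,S^c}\|^2\prec(n/N_j)(1+n/N_j)$. Finally, $G-I$ is four times the average over $S$ of these blocks, padded with zeros. Averaging preserves $\prec$, as in the previous proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
In this proof, $o(1)$ denotes an operator whose norm on polynomials of any fixed degree tends to zero. By (T1), multiplication by $p_a$ is bounded on such polynomials. Let $A_a$ be its part that lowers the harmonic degree by exactly $q$. The adjoint $A_a^*$ is the part that raises it by $q$.

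\emph{Step 1: $p_a=A_a+A_a^*+o(1)$.} Let $\mathbf g$ be a standard Gaussian vector in $\R^d$. For a harmonic $Y$ of degree $j$, the function $\tilde Y=(|\mathbf g|/\sqrt d)^jY(\mathbf g/|\mathbf g|)$ is a homogeneous harmonic polynomial. It therefore belongs to the $j$th Wiener chaos. The radius and direction of $\mathbf g$ are independent. So the expectation of a product of harmonics changes only by a factor $1+o(1)$ under this map.

Write $\tilde p_a=I_q(T)$ and $\tilde Y=I_j(T')$. For $0<t<q$, viewing the tensors as matrices gives
\[
\|T\otimes_tT'\|_F^2\le\|T\otimes_tT\|_F\,\|T'\|_F^2=o(1)\|Y\|_2^2
\]
by (T3). Only the terms $t=0$ and $t=q$ of the product formula survive. Hence $\langle Y',p_aY\rangle=o(1)\|Y\|_2\|Y'\|_2$ for harmonics $Y,Y'$, unless their degrees differ by exactly $q$.

\emph{Step 2: commutation relations.} Separating degrees in $[p_a,p_b]=0$ gives
\[
[A_a,A_b]=o(1),\qquad[A_a,A_b^*]+[A_a^*,A_b]=o(1).
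\]
Let $\mathcal N$ be minus the spherical Laplacian divided by $d$. It acts as $j+o(1)$ in degree $j$. The double commutator $[[\mathcal N,p_a],p_b]$ is multiplication by $\mathcal N(p_ap_b)-p_a\mathcal Np_b-p_b\mathcal Np_a$. By Step 1, $p_ap_b$ is $\delta_{ab}$ plus a harmonic of degree $2q$, up to a vanishing error. So by (T1) the double commutator is $-2q\delta_{ab}+o(1)$.

On the other hand, $[\mathcal N,p_a]=q(A_a^*-A_a)+o(1)$. Comparing the parts that preserve the degree gives $[A_a^*,A_b]-[A_a,A_b^*]=-2\delta_{ab}+o(1)$. Therefore
\[
[A_a,A_b^*]=\delta_{ab}+o(1).
\]
The three-term recursion of the Hermite polynomials now gives, by induction, the normal-ordered formula
\begin{equation}\label{eq:wick}
\He_\beta(p)=\sum_{\beta'\le\beta}\binom\beta{\beta'}(A^*)^{\beta'}A^{\beta-\beta'}+o(1).
\end{equation}
Applied to the constant function, it shows that $\He_\beta(p)$ is within $o(1)$ of the harmonic $(A^*)^\beta1$, which has degree $q|\beta|$. In particular $\E\He_\beta(p)\to0$ for $\beta\ne0$. So $p\to Z$ in moments, and hence in law. The harmonics $(A^*)^\beta1/\sqrt{\beta!}$ are thus asymptotically orthonormal. Orthonormalizing them within each degree gives the $e_\beta$.

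\emph{Step 3: the weight.} Let $\phi,\psi\in\cP$ have unit norm, with $\psi$ orthogonal to all $e_\beta$, and let $|\beta|\ge2s-1$. By \eqref{eq:wick}, $\langle\psi,\He_\beta(p)\phi\rangle$ is, up to $o(1)$, a combination of the terms $\langle A^{\beta'}\psi,A^{\beta-\beta'}\phi\rangle$. A product of more than $s$ operators $A_a$ vanishes on $\cP$, and a product of exactly $s$ maps $\cP$ to constants. In each surviving term one of the two factors is therefore constant, and the term equals $\E[A^{\beta'}\psi]\,\E[A^{\beta-\beta'}\phi]$. This tends to zero, because $\E[A^{\beta'}\psi]=\sqrt{\beta'!}\,\langle\psi,e_{\beta'}\rangle+o(1)$.

The Hermite expansion of $w-1$ contains only degrees $|\beta|\ge2s-1$. So the claimed identity holds when $w$ is replaced by any truncation $w_K$ of its expansion. By (T1),
\[
|\E[(w-w_K)(p)\phi^2]|\le C\|(w-w_K)(p)\|_2\,\|\phi\|_2^2 .
\]
The function $w$ has polynomial growth and is continuous almost everywhere. Hence $\|(w-w_K)(p)\|_2^2\to\E(w-w_K)(Z)^2$, which tends to zero as $K\to\infty$.
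\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alpha}]
The density of $p(x)$ differs from the Gaussian density by at most $Cd^{-1}e^{-|z|^2/4}$. The part of $f^*=\E[y\mid x]$ of degree at most two is, by symmetry, a quadratic polynomial in $p$. The assumption on $g$ therefore gives
\begin{equation}\label{eq:low}
\|f^*_{(\le2)}\|_2=O(1/d).
\end{equation}
With Lemma~\ref{lem:add}, this shows that $|\one^\top y|$, $|X^\top y|$ and $|X^\top\one|$ are $O_\prec(\sqrt n)$. The vector $(1,\sqrt d\,x)$ is isotropic and sub-Gaussian. So its empirical second moment is $I+O(\sqrt{d/n})$ with probability at least $1-2e^{-d}$.

\emph{Step 1: truncation.} Let $\sum_{j\le10}t_jG_j$ be the Taylor polynomial of $\bar\Theta$ of degree $10$, and let $\gamma_0=1-\sum_jt_j$. We have $\gamma_0>0$ for each $L$. As $L\to\infty$, the Taylor coefficient of degree $j\ge1$ is at most $2^j(\bar\Theta(\frac12)-\bar\Theta(0))\to0$, so $\gamma_0\to\frac34$. Thus $\gamma_0$ is bounded below uniformly in $L$. Put $\gamma=1-t_0-t_1$ and
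\[
K=\sum_{j\le10}t_jG_j(XX^\top)+\gamma_0I=K_1+\gamma I+E,\qquad K_1=t_0\one\one^\top+t_1XX^\top .
\]
Then $K\succeq\gamma_0I$ always, and $\|E\|\prec\eta$ by Lemma~\ref{lem:geg}. Since $\|K-\bar\Theta(XX^\top)\|\prec nd^{-11/2}$, we have $|\alpha-K^{-1}y|\prec d^{-5/2}$. This is negligible in all four claims, as is the Taylor tail in $f_\infty$. From now on $\alpha=K^{-1}y$.

\emph{Step 2: the fitted function.} For labels $\zeta\in\R^n$, write the fit as
\[
\hat\zeta(x)=\sum_i(K^{-1}\zeta)_i\sum_{j\le10}t_jG_j(x^\top x_i)=c(x)^\top\zeta .
\]
Its part of degree at least two has squared norm at most $\zeta^\top K^{-1}\zeta/N_2\le C\eta^2|\zeta|^2/n$. Its affine part takes the values $K_1K^{-1}\zeta$ on the sample. Let $P$ project onto the span of $\one$ and the columns of $X$. Then $P\zeta=(K_1+\gamma)PK^{-1}\zeta+PEK^{-1}\zeta$, which gives $|K_1K^{-1}\zeta|\le|P\zeta|+\|E\||\zeta|/\gamma_0$. Hence, uniformly in $\zeta$,
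\[
\|\hat\zeta\|_2^2\prec\big(|P\zeta|^2+\eta^2|\zeta|^2\big)/n .
\]
Since $P\preceq\frac2n(\one\one^\top+dXX^\top)$, this means that
\begin{equation}\label{eq:C}
\Gamma:=\E_x\,c(x)c(x)^\top\preceq\frac{O_\prec(1)}n\Big(\frac{\one\one^\top}n+\frac dnXX^\top+\eta^2I\Big).
\end{equation}
In particular $\|\hat y\|_2\prec\eta$, which is the third claim.

\emph{Step 3: adding a sample.} Now let $\hat y$, $c$, $\Gamma$ and $X$ refer to $n-1$ samples, and add the sample $(x,y_n)$. By block inversion, its coefficient is $\alpha_n=(K^{-1})_{nn}(y_n-\hat y(x))$, and the other coefficients change by $-\alpha_nc(x)$.

For the full sample, $K^{-1}=(K_1+\gamma)^{-1}+O_\prec(\eta)$ and $I-P\preceq\gamma(K_1+\gamma)^{-1}\preceq I$, with $P_{nn}\le2(1+d)/n$. So $\gamma(K^{-1})_{nn}=1+O_\prec(\eta)$. Also $|\hat y(x)|\prec\eta$ by (T1). Thus $|\gamma\alpha_n-y_n|\prec\eta$, which proves the first claim by symmetry.

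The matrix $F=\sum_i(\gamma\alpha_i-y_i)x_ix_i^\top$ changes by
\[
D=(\gamma\alpha_n-y_n)xx^\top-\gamma\alpha_n\Xi,\qquad\Xi=X^\top\diag(c(x))X .
\]
We have $\E_x\Xi^2=X^\top(\Gamma\circ XX^\top)X$. Note that $XX^\top\circ XX^\top=\frac1d\one\one^\top+(1-\frac1d)G_2(XX^\top)$. The Schur product theorem, \eqref{eq:C} and Lemma~\ref{lem:geg} therefore give
\[
\|\E_x\Xi^2\|\prec\frac1n\Big(\frac n{d^2}+1+\frac{\eta^2n}d\Big)\le\frac{3\eta^2}d .
\]
Taking the trace and using (T1), we get $\|\Xi\|_F\prec\eta$. So $\|D\|\prec\eta$ and $\|\E'D^2\|\prec\eta^2/d$. Lemma~\ref{lem:add} yields $\|F-\E F\|\prec\eta\sqrt{n/d}$.

The linear map $f^*\mapsto\E[\alpha_1\mid x_1]$ has norm at most $1/\gamma_0$ on $L^2$ and commutes with rotations. It therefore preserves each harmonic degree. By \eqref{eq:low}, $\|\E F\|\le Cn/d^2\le C\eta\sqrt{n/d}$. This proves the second claim.

\emph{Step 4: the vector $X^\top\alpha$.} Let $K'=K-t_1XX^\top$ and $\alpha'=K'^{-1}y$. Steps 2 and 3 apply to $K'$ with $P=\one\one^\top/n$, so the middle term of \eqref{eq:C} is absent. Adding a sample changes $X^\top(\gamma\alpha'-y)$ by $(\gamma\alpha'_n-y_n)x-\gamma\alpha'_nX^\top c(x)$. This is $O_\prec(\eta)$, because now $\tr(X^\top\Gamma X)\prec\eta^2$. The mean of $X^\top(\gamma\alpha'-y)$ is $O(n/d^{3/2})$, by \eqref{eq:low} as before. Lemma~\ref{lem:add} gives
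\[
\gamma X^\top\alpha'=X^\top y+O_\prec(\eta\sqrt n).
\]
Finally, $X^\top\alpha=(I+t_1X^\top K'^{-1}X)^{-1}X^\top\alpha'$ and $X^\top K'^{-1}X=\frac n{\gamma d}(I+O_\prec(\eta))$. This proves the last claim.
\end{proof}

\end{document}
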